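\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pol}{\mathcal P}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Direct Proof of Pisier's Bound for\\ Random Quantum Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note contains a short, self-contained proof of Pisier's theorem
\cite[Theorem 0.2]{P2} on the norm of
$$S=\sum_{j=1}^n a_j\otimes (U_j\otimes\bar U_j)(1-P).$$
Here the $U_j$ are independent and Haar distributed in $U(N)$, the $a_j$ belong to $M_k$,
and $P$ is the orthogonal projection of $\CC^N\otimes\CC^N$ onto the line spanned by
$\sum_r e_r\otimes e_r$. For fixed scalars $a_j$, the theorem says that
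$\limsup_N\E\|S\|$ and, almost surely, $\limsup_N\|S\|$ are at most
$4C(\sum|a_j|^2)^{1/2}$, where $C\ge1$ is an absolute constant. We prove this, and its version
with fixed matrix coefficients, with $2$ in place of $4C$.

The proof in \cite{P2} compares $S$ with a Gaussian chaos, decouples the chaos, and then
invokes the moment estimates of Haagerup and Thorbj\o rnsen and the concentration of the norm of a
Gaussian matrix. Sharp asymptotic results are known by longer arguments. For equal coefficients
they come from iterating the Schwinger--Dyson equations \cite{Ha,Ti}. For general coefficients they come from
strong convergence \cite{BC,MS}, which already implies the constant $2$.
Our contribution is the proof. It stays on the unitary group, uses only the invariance of Haar
measure and linear algebra, and does not expand moments into words.
The Gaussian comparison lemma of \cite{P2} is neither used nor reproved.

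Our model is the argument of Haagerup and Pisier \cite{HP} for the generators $g_j$ of a free group.
One writes $\lambda(g_j)=p_j\lambda(g_j)+\lambda(g_j)q_j$, where $(p_j)$ and $(q_j)$ are two families of mutually
orthogonal projections, and applies Cauchy--Schwarz. We show that $(U_j\otimes\bar U_j)(1-P)$ has
an exact splitting of this form, with first order differential operators in place of the projections
(Lemma \ref{split}). On polynomials of degree $o(N)$ these operators satisfy Bessel's inequality up to a factor $1+o(1)$
(Lemma \ref{bessel}). The idea of treating a random matrix as a multiplication operator on polynomials of low degree,
and splitting that operator in two, is taken from Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BK},
who do this for Gaussian matrices with creation and annihilation operators. Integration by parts on $U(N)$
is also the starting point of \cite{Ha}.

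\medskip
We fix some notation. The trace $\tr$ is not normalized, $X^t$ is the transpose of $X$, and
$(e_{rs})$ are the matrix units of $M_N$. On $\CC^N\otimes\CC^N$ the flip $\Phi$ and the projection $P$ are given by
$$\Phi=\sum\nolimits_{r,s}e_{rs}\otimes e_{sr},\qquad NP=\sum\nolimits_{r,s}e_{rs}\otimes e_{rs}.$$
Let $H=\CC^k\otimes\CC^N\otimes\CC^N$. We let $a_j$ act on the first factor, and
$P$ and $W_j=U_j\otimes\bar U_j$ on the last two. Note that $W_jP=PW_j=P$.
Let $\Pol_d$ be the finite dimensional space of functions $F\colon U(N)^n\to H$ whose coordinates are polynomials
of total degree at most $d$ in the entries of the $U_j$ and the $\bar U_j$. We give it the scalar product
$\langle F,G\rangle=\E\langle F(U),G(U)\rangle_H$ and the associated norm $\|F\|_2$.
Random matrices act on functions by pointwise multiplication.

For skew-Hermitian $X$ put
$$\partial^L_j(X)F=\frac{d}{dt}\Big|_{t=0}F(\dots,e^{tX}U_j,\dots),\qquad
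\partial^R_j(X)F=\frac{d}{dt}\Big|_{t=0}F(\dots,U_je^{tX},\dots),$$
and extend both expressions $\CC$-linearly to all $X\in M_N$. The following facts are clear for skew-Hermitian $X$,
hence true for all $X$. First,
\begin{equation}\label{der}
\begin{aligned}
\partial^L_j(X)U_j&=XU_j,&\qquad \partial^L_j(X)\bar U_j&=-X^t\bar U_j,\\
\partial^R_j(X)U_j&=U_jX,&\qquad \partial^R_j(X)\bar U_j&=-\bar U_jX^t,
\end{aligned}
\end{equation}
so these derivations preserve $\Pol_d$. Secondly, $\partial^L_j(X)F$ and $\partial^R_j(U_j^*XU_j)F$
agree at the point $U=(U_1,\dots,U_n)$. Thirdly, by the invariance of Haar measure, the adjoints of
$\partial_j^L(X)$ and $\partial_j^R(X)$ are $\partial_j^L(X^*)$ and $\partial_j^R(X^*)$. In particular the operators
$$L_j=\sum\nolimits_{r,s}e_{rs}\,\partial^L_j(e_{sr}),\qquad
R_j=\sum\nolimits_{r,s}e_{rs}\,\partial^R_j(e_{sr}),$$
where the coefficient $e_{rs}$ acts on the \emph{middle} factor of $H$, are self-adjoint on $\Pol_d$.
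They commute with $a_1,\dots,a_n$. (These are the classical split Casimir operators. Their expression by flips and
contractions, derived below, is familiar from the Jucys--Murphy elements of Schur--Weyl duality.)

\begin{lem}\label{split}
As operators on $H$-valued polynomials,
$$N\,W_j(1-P)=L_jW_j-W_jR_j.$$
\end{lem}

\begin{proof}
Apply the product rule to $L_j(W_jF)$. By \eqref{der}, the terms in which $W_j$ is differentiated add up to
$$\sum\nolimits_{r,s}(e_{rs}\otimes1)(e_{sr}\otimes1-1\otimes e_{rs})W_jF=N(1-P)W_jF.$$
The remaining terms, evaluated at $U$, add up to
$$\sum\nolimits_{r,s}e_{rs}W_j\,\partial^L_j(e_{sr})F
=W_j\sum\nolimits_{r,s}(U_j^*e_{rs}U_j)\,\partial^R_j(U_j^*e_{sr}U_j)F.$$
Since $\Phi$ commutes with $U_j\otimes U_j$, we have
$\sum U_j^*e_{rs}U_j\otimes U_j^*e_{sr}U_j=\sum e_{rs}\otimes e_{sr}$. So by bilinearity the last
expression is $W_jR_jF$.
\end{proof}

\begin{lem}\label{bessel}
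For every $F\in\Pol_d$,
$$\sum\nolimits_j\|R_jF\|_2^2\le(N+d)^2\|F\|_2^2\quad\text{and}\quad
\sum\nolimits_j\|L_jF\|_2^2\le(N+d)^2\|F\|_2^2.$$
\end{lem}

\begin{proof}
The substitution $(U_j)\mapsto(U_j^*)$ is an isometry of $\Pol_d$ that transforms $L_j$ into $-R_j$, so we
need only treat $(R_j)$. The sum $\sum\|R_jF\|_2^2$ is the average of $\|\sum\vp_jR_jF\|_2^2$ over all signs
$\vp_j=\pm1$, and $R=\sum\vp_jR_j$ is self-adjoint. It is therefore enough to show that $\Pol_d$ is spanned by
eigenvectors of $R$ with eigenvalues of modulus at most $N+d$.

Let $0\le m\le d$ and let $V=V_1\otimes\dots\otimes V_m$, where each $V_l$ is either $U_{j_l}$ or $\bar U_{j_l}$
for some index $j_l$. This acts on $K=(\CC^N)^{\otimes m}$. For $x\in H\otimes K$ and a linear form $\varphi$ on $K$, put
$$F_x=(1\otimes\varphi V)x\in\Pol_d.$$
Every product of a monomial of degree at most $d$ with a vector of $H$ arises in this way, so as $V,\varphi,x$ vary
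these functions span $\Pol_d$. Number the factors of $K$ from $1$ to $m$, and give the number $0$ to the
middle factor of $H$. By \eqref{der} and the product rule,
$$RF_x=F_{Jx},\qquad J=\sum_{l=1}^m\vp_{j_l}J_l,\qquad
J_l=\begin{cases}\Phi_{0l}&\text{if }V_l=U_{j_l},\\ -NP_{0l}&\text{if }V_l=\bar U_{j_l},\end{cases}$$
where the subscripts $0l$ indicate the two factors acted upon. The matrix $J$ is Hermitian, so we may let $x$ run through a basis of
eigenvectors of $J$. It remains to check that $\|J\|\le N+m$.

Suppose that $q$ of the indices $l$ are of the second kind. The flips contribute at most $m-q$ to $\|J\|$.
For $l$ of the second kind, write $NP_{0l}=v_lv_l^*$, where $v_l$ is the map that inserts the vector $\sum_re_r\otimes e_r$ in
the positions $0$ and $l$. Then $v_l^*v_l=N$. For $l\ne l'$ the map $v_l^*v_{l'}$ just moves the factor in position $l$ to
position $l'$, so it has norm $1$. Thus these $q$ indices contribute
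$$\Big\|\sum\pm v_lv_l^*\Big\|\le\Big\|\sum v_lv_l^*\Big\|=\big\|[v_l^*v_{l'}]_{l,l'}\big\|\le N+q,$$
and $\|J\|\le N+m$ follows.
\end{proof}

\begin{thm}\label{main}
Let $a_1,\dots,a_n\in M_k$ and $\sigma=\|\sum a_j^*a_j\|^{1/2}+\|\sum a_ja_j^*\|^{1/2}$.
For all integers $N,p\ge1$,
\begin{equation}\label{mom}
\big(\E\tr|S|^{2p}\big)^{1/2p}\le(kN^2)^{1/2p}\Big(1+\frac{2p}N\Big)\sigma.
\end{equation}
Consequently, if the coefficients are fixed,
\begin{equation}\label{lim}
\limsup_{N\to\infty}\E\|S\|\le\sigma,\qquad\text{and almost surely}\qquad\limsup_{N\to\infty}\|S\|\le\sigma.
\end{equation}
For scalar coefficients, $\sigma=2(\sum|a_j|^2)^{1/2}$.
\end{thm}

\begin{proof}
Let $F,G\in\Pol_{2p}$. By Lemma \ref{split},
$$N\langle SF,G\rangle=\sum\nolimits_j\langle W_ja_jF,L_jG\rangle-\sum\nolimits_j\langle R_jF,W_j^*a_j^*G\rangle.$$
As $W_j$ is unitary, $\sum\|W_ja_jF\|_2^2\le\|\sum a_j^*a_j\|\,\|F\|_2^2$ and
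$\sum\|W_j^*a_j^*G\|_2^2\le\|\sum a_ja_j^*\|\,\|G\|_2^2$. Hence Cauchy--Schwarz and Lemma \ref{bessel} give
\begin{equation}\label{form}
|\langle SF,G\rangle|\le M\|F\|_2\|G\|_2,\qquad M=(1+2p/N)\sigma.
\end{equation}
Both $S$ and $S^*$ raise the degree by at most $2$. So by \eqref{form} they have norm at most $M$ as maps from
$\Pol_{2p-2}$ to $\Pol_{2p}$. Start from a unit vector $\xi\in H=\Pol_0$ and apply $S$ and $S^*$ alternately,
$p$ times in all. This yields
$$\E\langle(S^*S)^p\xi,\xi\rangle_H=\|\underbrace{\cdots SS^*S}_{p\text{ factors}}\xi\|_2^2\le M^{2p}.$$
Summing over an orthonormal basis of $H$, we obtain \eqref{mom}.

Now take $p=\lceil\sqrt N\rceil$. Then \eqref{mom} gives $(\E\|S\|^{2p})^{1/2p}\le b_N\sigma$ with $b_N\to1$,
which proves the first half of \eqref{lim}. By Markov's inequality, for every $\vp>0$,
$$\PP\{\|S\|>e^{\vp}b_N\sigma\}\le e^{-2\vp\sqrt N}.$$
This is summable in $N$, and the Borel--Cantelli lemma gives the second half.
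\end{proof}

\begin{rem}
The constant $C$ of \cite{P2} is that of its comparison lemma. For a single term and the Hilbert--Schmidt norm, the second moment case of that lemma reads
$N^2-1\le C^2N^2$ for all $N$. So any admissible $C$ is at least $1$, and \eqref{lim} contains Theorem 0.2 and Remark 0.3 of \cite{P2}.
\end{rem}

\begin{rem}
The estimate \eqref{mom} is also useful outside the setting of \eqref{lim}. For scalar coefficients, the choice $p=N$
gives $\E\|S\|\le9(\sum|a_j|^2)^{1/2}$ for all $n$ and $N$. If $n$, $k$ and the $a_j$ vary with $N$, with
$\sigma=1$ and $\log k=o(N)$, then \eqref{lim} still holds: take $p=\lceil(N\log(kN^2))^{1/2}\rceil$ for $N\ge2$.
\end{rem}

\begin{rem}
The double sums of \cite[Remark 0.4]{P2} can be treated in the same way. For fixed scalars $a_{ij}$, both assertions
of \eqref{lim} hold for $\sum a_{ij}(U_i\otimes\bar U_j)(1-P)$, with $4(\sum|a_{ij}|^2)^{1/2}$ in place of $\sigma$.

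Indeed, this operator is $T(1-P)$, where $T=\sum a_{ij}(U_i\otimes\bar U_j-\delta_{ij}P)$, so it suffices to bound $T$.
If $Z$ does not depend on $U_i$, the computation of Lemma \ref{split} has no term in $P$, and gives
\begin{equation}\label{one}
N(U_i\otimes Z)=L_i(U_i\otimes Z)-(U_i\otimes Z)R_i.
\end{equation}
Together with Lemma \ref{split}, this shows that
$$NT=\sum\nolimits_i(L_iB_i-B_iR_i),\qquad B_i=U_i\otimes\sum\nolimits_ja_{ij}\bar U_j.$$
Put $\theta=1+(2p+1)/N$. By \eqref{one} with $Z=1$ and the proof of \eqref{form}, the operator
$\sum_j\bar a_{ij}U_j\otimes1$ and its adjoint have norm at most $2\theta(\sum_j|a_{ij}|^2)^{1/2}$ from $\Pol_{2p}$ to
$\Pol_{2p+1}$. Complex conjugation and the flip are isometries of these spaces, and $U_i\otimes1$ is unitary, so the same bound holds for $B_i$ and $B_i^*$.
A second use of Cauchy--Schwarz and Lemma \ref{bessel} now gives \eqref{form} for $T$, with
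$M=4\theta^2(\sum|a_{ij}|^2)^{1/2}$. The rest of the proof is unchanged.
\end{rem}

\begin{thebibliography}{9}

\bibitem{BK} A.~S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang,
Matrix concentration and equivalent operators on Fock spaces, arXiv:2610.01982 (2026).

\bibitem{BC} C. Bordenave and B. Collins, Strong asymptotic freeness for independent uniform variables on
compact groups associated to non-trivial representations, arXiv:2012.08759 (2020).

\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras,
Duke Math. J. 71 (1993), 889--925.

\bibitem{Ha} M.~B. Hastings, Random unitaries give quantum expanders, Phys. Rev. A 76 (2007), 032315.

\bibitem{MS} M. Magee and M. de la Salle, Strong asymptotic freeness of Haar unitaries in quasi-exponential
dimensional representations, arXiv:2409.03626 (2024).

\bibitem{P2} G. Pisier, Quantum expanders and geometry of operator spaces II, arXiv:1211.1055 (2012).
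See also the appendix of arXiv:1209.2059.

\bibitem{Ti} S. Timhadjelt, Non-Hermitian expander obtained with Haar distributed unitaries,
arXiv:2406.10029 (2024).

\end{thebibliography}

\end{document}
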